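# Mutual supervision, nonlinear dependence, and the limits of simultaneous compression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Symmetric Information Bottleneck, Dimensionality Reduction, Data Efficiency, Communication Complexity, Lower Bounds

## Abstract

In simultaneous dimensionality reduction, two variables are compressed together, and each compression supervises the other. Martini and Nemenman proposed that this is generally more data efficient than supervision by the uncompressed variables. We determine when it can be even as efficient. We consider two $d$-dimensional variables, each Gaussian on its own, whose hidden low-dimensional projections are coupled by an arbitrary bounded density. With uncompressed supervision, $O(d)$ samples always suffice. With compressed supervision, they suffice if and only if the variables are linearly correlated. If they are, $O(\log^2 d)$ bits of supervision per sample are enough. If they are not, $\Omega(d)$ bits per sample, the cost of the raw data, must be exchanged to capture any fixed fraction of the shared information. This holds for all encoders and loss functions, any number of iterations, and unlimited computation. With $d^{o(1)}$ bits per sample, the required sample size can exceed $d^{2-\delta}$ for any $\delta>0$.

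## 1 Introduction

Many experiments record two large-dimensional variables, $X$ and $Y$, such as neural activity and behavior. One then seeks compressed descriptions, $T_X$ and $T_Y$, that retain the dependence between them. Martini and Nemenman (2023) classify methods for this task by their supervision signal. In *Independent Supervised Dimensionality Reduction* (ISDR), the compression of each variable is supervised by the other variable, uncompressed. In *Simultaneous Supervised Dimensionality Reduction* (SSDR), the two compressions supervise each other. The latter class includes Partial Least Squares (Wold, 1966), deep Canonical Correlation Analysis (Andrew et al., 2013), and the Symmetric Information Bottleneck (Slonim et al., 2006).

Martini and Nemenman showed that, for fixed encoders, the loss of their Generalized Symmetric Information Bottleneck (GSIB) obeys better bias bounds than the losses of two independent bottlenecks. They conjectured that SSDR needs less data than ISDR quite generally. Later work supports the advantage of simultaneous methods in linear models (Abdelaleem et al., 2024; Swain et al., 2025) and in simulations with neural networks (Abdelaleem et al., 2023). Martini and Nemenman also noticed that the GSIB iteration has many trivial fixed points, although they expected variational training to avoid them. Behind these fixed points is a difficulty common to all SSDR methods: initially, each encoder is supervised by another one that has learned nothing.

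Here we show that whether this difficulty can be overcome depends on one number, the largest linear correlation $\rho$ between $X$ and $Y$. For small $\rho$, methods that exchange $o(d)$ bits per sample need order $d/\rho^2$ samples, which linear Partial Least Squares already achieves. This is so even if the variables share a full bit of information nonlinearly. When $\rho=0$, no sample size proportional to $d$ is enough, although uncompressed supervision succeeds with $O(d)$ samples. For purely nonlinear dependence, the conjectured ordering of SSDR and ISDR is therefore reversed.

Our approach treats the two encoders as communicating parties. The closest earlier results concern linear dependence. Hadar et al. (2019) found the communication cost of estimating a scalar correlation. Rahmani et al. (2025) proved a quadratic bound for interactive estimation of a whole covariance matrix. That problem has order $d^2$ unknowns, while ours has only $O(d)$. For hidden nonlinear structure, known lower bounds restrict the algorithm to statistical queries or low-degree polynomials (Diakonikolas et al., 2017; Damian et al., 2024), or limit its memory or its samples per machine (Dudeja and Hsu, 2024). In our setting, each side holds all samples of its variable and may compute anything.

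## 2 Background: The Symmetric Bottleneck and Mutual Supervision

### 2.1 Simultaneous Compression as an Exchange of Messages

The GSIB minimizes

$$L_{\rm GSIB}=I_{\alpha_X}(T_X;X)+I_{\alpha_Y}(T_Y;Y)-\beta I(T_X;T_Y)$$

over encoders $p(t_x|x)$ and $p(t_y|y)$. Here $I_\alpha(T;X)=H(T)-\alpha H(T|X)\ge I(T;X)$ for $\alpha\in[0,1]$. Constant encoders have zero loss.

Given samples $(X_i,Y_i)$, $i=1,\dots,N$, the GSIB update of the $X$ encoder sees the $Y_i$ only through their encodings. The same holds for gradient training of two networks on any loss that depends on their outputs. The following definition includes all such methods, run at finite precision.

**Definition.** In a *$K$-bit scheme*, one side holds the $N\times d$ matrix $\mathbf X$ with rows $X_i$, and the other holds $\mathbf Y$. They exchange $K$ bits, forming a transcript $M$. Earlier bits determine who sends the next one, which is an arbitrary function of the sender's data and the earlier bits. Each side then outputs an encoder, computed from its own data and $M$. Shared and private randomness are allowed. The *supervision rate* is $b=K/N$.

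For example, $n$ passes through the data with $b_0$-bit representations give $b=2nb_0$. The uncompressed supervision of ISDR corresponds to a single exchange with $b$ of order $d$.

### 2.2 Variables with a Low-Dimensional Link

We write $\gamma$ for the standard Gaussian measure in any dimension. A *link* is the distribution of a pair $(A,B)\in\mathbb R^q\times\mathbb R^q$ with standard Gaussian marginals and a density $\Lambda\le\Lambda_*$ with respect to $\gamma\otimes\gamma$. The scheme may know the link.

Let $\sigma$ be the uniform measure on *frames*, that is, $d\times q$ matrices with orthonormal columns. Two unknown frames $U,V$ are drawn independently from $\sigma$. Given them, the samples are independent, with density

$$\Lambda(U^\top x,V^\top y)$$

with respect to $\gamma\otimes\gamma$. Each variable alone is white Gaussian noise, so only supervision can reveal the relevant directions. The variables share $I(A;B)\le\log\Lambda_*$ nats.

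We set $\Sigma=E[AB^\top]$ and $\rho=\|\Sigma\|$, where $\|\cdot\|$ is the operator norm. The link has *order $k$* if, for every polynomial $\varphi$ of degree less than $k$,

$$E[\varphi(A)|B]=E\varphi(A),\qquad E[\varphi(B)|A]=E\varphi(B).$$

This is a two-sided analogue of the generative exponent of Damian et al. (2024). Every link has order 1, and order 2 implies $\rho=0$.

For example, take $q=1$ and

$$\Lambda(x,y)=1+\phi(x)\phi(y),\qquad \phi:\mathbb R\to\{\pm1\},\quad \textstyle\int\phi\,d\gamma=0.\tag{1}$$

Then $\phi(A)=\phi(B)$, and the variables share exactly one bit. If $\phi$ indicates whether the magnitude of its argument exceeds the median, the variables share an amplitude, and the link has order 2. For every $k$, some $\pm1$-valued $\phi$ is orthogonal to all polynomials of degree less than $k$ (Hobby and Rice, 1965). Thus Eq. (1) gives links of all orders with $\Lambda_*=2$.

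## 3 Results

We evaluate learned encoders on a fresh pair $(X,Y)$ with the same $U,V$. We then average over the frames, the training data, and the randomness of the scheme. Put $\lambda=N/d$ and $\ell=\log(e\lambda)$. For a link of order $k$, define

$$K_0=\frac{d^2}{\ell^2\lambda^{6}}\quad(k=1),\qquad\qquad K_0=\frac{d^2}{\ell^2\lambda^{2/(k-1)}}\quad(k\ge2).$$

**Theorem 1.** *There are $c,C>0$, depending only on $q$ and $\Lambda_*$, with the following property. Suppose that $d\le N\le\exp(d^{1/4})$, $\lambda\rho^2\le c$, and $K\ge d$. Every $K$-bit scheme whose encoders satisfy $I(T_X;X)\le R$ has*

$$E\,I(T_X;T_Y)\le E\,I(T_X;Y)\le CR\,(K/K_0)^{1/4}.\tag{2}$$

*Without any restriction on $I(T_X;X)$,*

$$E\,L_{\rm GSIB}\ge-C\beta^2(K/K_0)^{1/4}.\tag{3}$$

Thus, for $K\ll K_0$, no scheme improves appreciably on the trivial solution. We say that a sequence of schemes *learns* if $|T_X|$ and $|T_Y|$ stay bounded and $\liminf_{d\to\infty} E\,I(T_X;T_Y)>0$.

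**Theorem 2.** *Fix a link with $I(A;B)>0$, and let $d\to\infty$.*

*(a) If $\rho>0$, a scheme learns with $N=\lceil Cd/\rho^2\rceil$ and $b=O(\log^2d)$, where $C$ is an absolute constant.*

*(b) If $\lambda\ge1$ is fixed and $\lambda\rho^2\le c$, learning requires $b=\Omega(d)$. For $\rho=0$, this applies to every fixed $\lambda\ge1$.*

*(c) For every $\delta>0$, a single exchange with $N=O(d)$ and $b=O(d)$ achieves $E\,I(T_X;T_Y)\ge I(A;B)-\delta$, with bounded cardinalities.*

*(d) If $\rho=0$ and $b=d^{o(1)}$, learning requires $N\ge d^{8/7-o(1)}$. For a link of order $k\ge2$, it requires $N\ge d^{2k/(k+1)-o(1)}$.*

Parts (a) and (c) use standard methods and show that (b) is tight up to constants. We deduce Theorem 2 in Section 5.3.

To prove Theorem 1, we stop the scheme as soon as either side has learned a small amount about its frame. We then summarize what each side knows by a few linear projections of its data. Finally, we show that, without enough linear correlation, these projections cannot account for the knowledge that produced them. Hence the scheme almost never reaches the stopping point.

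Stopping when a posterior becomes large follows Raz (2017). Conditioning on a few posterior samples is inspired by the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). Posterior samples also appear in recent memory lower bounds for Gaussian regression (OpenAI, 2026).

By conditioning on all random seeds, we may assume that the scheme is deterministic. Below, $C$ and $c$ may change from line to line. We write $D(Z|Z'\,\|\,\mathsf r)=E\,D_{\rm KL}(P_{Z|Z'}\|\mathsf r)$, and we repeatedly use the Donsker–Varadhan inequality

$$E\,\varphi(Z,Z')\le D(Z|Z'\,\|\,\mathsf r)+E\log\int e^{\varphi(z,Z')}\,\mathsf r(dz).\tag{4}$$

### 3.1 Bounds on What the Two Sides Know

Let $\tau\in\{0,\dots,K\}$ be any function of $(\mathbf X,\mathbf Y,U,V)$, and let $W$ be the string of the first $\tau$ bits of $M$. Define

$$a_X=I(U;\mathbf X,W),\qquad a_Y=I(V;\mathbf Y,W),\qquad J=I(\mathbf X,U;\mathbf Y,V\,|\,W).$$

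The first lemma adapts an argument of Hadar et al. (2019) to a random time.

**Lemma 1.** $a_X+a_Y+J\le N I(A;B)+\log(K+1)$.

*Proof.* Let $P$ be the law of $(\mathbf X,U,\mathbf Y,V)$, and let $Q=\gamma\otimes\sigma\otimes\gamma\otimes\sigma$. Then $D_{\rm KL}(P\|Q)=NI(A;B)$.

For a string $w$, let $P_w$ be $P$ conditioned on $W=w$, an event of probability $p_w$. Let $Q_w$ be $Q$ conditioned on the transcript beginning with $w$, an event of $Q$-probability $q_w$. On $\{W=w\}$, we have $dP_w/dQ_w=(q_w/p_w)\,dP/dQ$. The $q_w$ sum to one for each of the $K+1$ possible lengths. By Jensen's inequality,

$$\sum_wp_wD_{\rm KL}(P_w\|Q_w)=NI(A;B)+\sum_wp_w\log\frac{q_w}{p_w}\le NI(A;B)+\log(K+1).$$

Each bit of $w$ constrains only its sender's data. Thus $\mathbf X,U,\mathbf Y,V$ remain independent under $Q_w$, and $U,V$ remain uniform. The left side therefore equals $J$ plus the averaged divergences of the marginals of $(\mathbf X,U)$ and of $(\mathbf Y,V)$. By the chain rule, these are at least $a_X$ and $a_Y$. ∎

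Next we construct the summaries. Fix an integer $p\ge1$ with $pq\le d$. Draw frames $U_1,\dots,U_p$ from the posterior of $U$ given $(\mathbf X,W)$, conditionally independently of each other and of everything else. Their columns are almost surely linearly independent. Let $\Pi_j$ project onto the span of the columns of $U_1,\dots,U_{j-1}$, and write

$$U_j=\Pi_jU_j+O_j\,({\rm Id}-U_j^\top\Pi_jU_j)^{1/2},\qquad G_j=\mathbf XO_j.\tag{5}$$

The $O_j$ are mutually orthogonal frames. Put $Z_j=(U_i,G_i)_{i<j}$. This determines both $\Pi_j$ and $\mathbf X\Pi_j$.

**Lemma 2.** *For some $j\le p$,*

$$D(U_j,G_j\,|\,W,Z_j\,\|\,\sigma\otimes\gamma)\le a_X+\frac{K+1}{p}.$$

*Proof.* Since $W$ takes fewer than $2^{K+1}$ values,

$$D(\mathbf X,U_1,\dots,U_p\,|\,W\,\|\,\gamma\otimes\sigma^{\otimes p})=I(\mathbf X;W)+p\,a_X\le K+1+p\,a_X.$$

Under the reference measure $\gamma\otimes\sigma^{\otimes p}$, the pairs $(U_j,G_j)$ are independent with law $\sigma\otimes\gamma$, because the $O_j$ are mutually orthogonal. By data processing and the chain rule, the $p$ divergences in the statement sum to at most $K+1+p\,a_X$. ∎

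Fix this $j$, and set $Z_X=Z_j$ and $\Pi=\Pi_j$. Given $(\mathbf X,W,Z_X)$, the true frame $U$ has the same law as $U_j$. Define $G$ by Eq. (5) with $U$ in place of $U_j$. Lemma 2 becomes

$$s_X+r_X\le a_X+\frac{K+1}{p},\qquad s_X=I(U;W,Z_X),\quad r_X=D(G\,|\,W,Z_X,U\,\|\,\gamma).\tag{6}$$

If $G^{(i)}$ denotes row $i$ of $G$, the hidden projections of the samples are

$$A_i=U^\top X_i=\mu_i+({\rm Id}-S)^{1/2}G^{(i)},\qquad \mu_i=U^\top\Pi X_i,\quad S=U^\top\Pi U.$$

Both $\mu_i$ and $S$ are functions of $(Z_X,U)$. The same construction on the other side gives $Z_Y,\Pi',G',s_Y,r_Y,B_i,\nu_i,S'$. We call

$$m={\rm tr}\,S+{\rm tr}\,S'$$

the *overlap* of the summaries with the true frames.

Let $f_i$ and $g_i$ be the densities of $\mathcal N(\mu_i,{\rm Id}-S)$ and $\mathcal N(\nu_i,{\rm Id}-S')$ with respect to $\gamma$. For $t=1,2$, define

$$\Psi_i(x)=\int\Lambda(x,y)g_i(y)\,\gamma(dy),\qquad \Phi_t=\sum_{i=1}^N\log\int\Psi_i^{\,t}f_i\,d\gamma.$$

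If the projections had been fixed in advance, $\Phi_1$ would be the log-likelihood ratio of the projected data against independence. The next lemma shows that it controls an arbitrary scheme.

**Lemma 3.** *With $\Delta=2(K+1)/p+\log(K+1)$,*

$$s_X+s_Y\le E\Phi_1+\Delta,\qquad\qquad a_X\le E\Phi_2+2\Delta.\tag{7}$$

*Proof.* Let $\Omega=(W,Z_X,Z_Y,U,V)$. Then

$$D(G\,|\,\Omega\,\|\,\gamma)=r_X+J_1,\qquad D(G'\,|\,\Omega,G\,\|\,\gamma)=r_Y+J_2,$$

where $J_1=I(G;Z_Y,V\,|\,W,Z_X,U)$ and $J_2=I(G';Z_X,U,G\,|\,W,Z_Y,V)$. Given $W$, each summary is generated from one side's data with independent randomness. The chain rule and data processing give

$$J_1+J_2\le I(Z_X,U,G;\,Z_Y,V,G'\,|\,W)\le J.$$

Apply Eq. (4) first to $G'$ given $(\Omega,G)$, and then to $G$ given $\Omega$:

$$NI(A;B)=E\sum_i\log\Lambda(A_i,B_i)\le r_Y+J_2+E\sum_i\log\Psi_i(A_i),$$

$$t\,E\sum_i\log\Psi_i(A_i)\le r_X+J_1+E\Phi_t.$$

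Combine these with Lemma 1 and cancel $J$, which is finite. For $t=1,2$,

$$a_X+a_Y\le r_Y+\frac{r_X+E\Phi_t}{t}+\log(K+1).$$

Now substitute Eq. (6) and its counterpart for $Y$. For $t=1$, both $a_X$ and $a_Y$ cancel, giving the first claim. For $t=2$, half of $a_X$ remains, giving the second. ∎

### 3.2 The Cost and the Benefit of an Overlap

An overlap $m$ costs about $dm/2$ nats. Precisely, for a fixed orthogonal projector $\Pi$ and $0<t<1$,

$$\int\exp\Big(\frac{td}{2}\,{\rm tr}\,U^\top\Pi U\Big)\,\sigma(dU)\le(1-t)^{-q\,{\rm rank}(\Pi)/2}.\tag{8}$$

To see this, write a standard Gaussian $d\times q$ matrix as $\Gamma=U(\Gamma^\top\Gamma)^{1/2}$. The two factors are independent and $U\sim\sigma$, so $E[{\rm tr}\,\Gamma^\top\Pi\Gamma\,|\,U]=d\,{\rm tr}\,U^\top\Pi U$. Eq. (8) follows from Jensen's inequality and the $\chi^2$ moment generating function.

For a small overlap, the benefit $\Phi_1$ is strictly below this cost. Set $\kappa=\max(k,3/2)$. Let $\zeta=\lambda$ for $k=1$, and $\zeta=1$ for $k\ge2$.

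**Lemma 4.** *There are constants $\eta,c_0\in(0,1)$ with the following property. Assume the conditions on $N$ and $\rho$ in Theorem 1, let $d$ be sufficiently large, and put $\epsilon_0=c_0\,\ell^{-1}\lambda^{-1/(\kappa-1)}$. There is an event $\mathcal G$ of probability at least $1-Ce^{-cd}$ on which $m\le2\epsilon_0$ implies*

$$\Phi_1\le(1-\eta)\frac{dm}{2},\qquad\qquad\Phi_2\le C\zeta\,dm.$$

*All constants depend only on $q$ and $\Lambda_*$.*

The proof is in Sections 5.1 and 5.2. It is the only step that uses $\rho$ and $k$.

### 3.3 Proof of Theorem 1

**Reduction to the posterior of $U$.** Let $\omega=\|E[UU^\top|\mathbf X,M]\|$. We use the entropic Brascamp–Lieb inequality (see Carlen and Cordero-Erausquin, 2009). For a law $\mathsf p$ on $\mathbb R^d$ and a random frame $U$, it states that

$$E_U\,D_{\rm KL}(\mathsf p_U\|\gamma)\le\|E\,UU^\top\|\;D_{\rm KL}(\mathsf p\|\gamma),$$

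where $\mathsf p_U$ is the image of $\mathsf p$ under $x\mapsto U^\top x$. Indeed, the relative Fisher information of $\mathsf p_U$ is at most $\int|U^\top\nabla\log(d\mathsf p/d\gamma)|^2d\mathsf p$. Averaging over $U$ and integrating along the Ornstein–Uhlenbeck flow gives the inequality.

Apply this to the law of the fresh $X$ given $T_X$. Since $I(T_X;Y)\le I(T_X;U^\top X)$,

$$E[I(T_X;Y)\,|\,\mathbf X,M]\le\min\{\omega\, I(T_X;X),\ \log\Lambda_*\}.$$

The conditional mean of $L_{\rm GSIB}$ is therefore nonnegative if $\omega\le1/\beta$, and it is always at least $-\beta\log\Lambda_*$. Hence it is at least $-\beta^2\omega\log\Lambda_*$. Both Eq. (2) and Eq. (3) will follow from

$$E\omega\le C(K/K_0)^{1/4}.\tag{9}$$

**Parameters.** Since $\omega\le1$, we may assume that $K/K_0$ is below a small constant. Then $K\le d^2$, and $d\ge K_0/K$ is large. Set

$$\epsilon=\epsilon_0(K/K_0)^{1/4},\qquad h=\frac{\epsilon d}{20}=\frac{c_0}{20}\,\zeta\sqrt K\,(K_0/K)^{1/4},\qquad p=\lceil\sqrt K\rceil.$$

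Then $\sqrt d\le pq^2\le h\le d$. For any fixed projector of rank at most $pq$, Eq. (8) with $t=1/2$ gives

$$\sigma({\rm tr}\,U^\top\Pi U>\epsilon)\le2^{pq^2/2}e^{-5h}\le e^{-4h}.\tag{10}$$

**Stopping.** Let $\pi_j^X$ be the density, with respect to $\sigma$, of $U$ given $\mathbf X$ and the first $j$ bits. Define $\pi_j^Y$ similarly. Both equal one at $j=0$. A *crossing* occurs at time $j$ if $\pi_j^X(U)>e^h$ or $\pi_j^Y(V)>e^h$. Let $\tau$ be the first crossing time, or $K$ if there is none. We use Section 3.1 with this $\tau$.

Consider a string $w$ of length $j\ge1$, and let $w^-$ be its first $j-1$ bits. Put

$$\theta_w=P(W=w\,|\,\mathbf X,\ M\text{ begins with }w^-).$$

The event $W=w$ requires $\pi^X_{j-1}(U)\le e^h$. By Bayes' rule, the density of $U$ given $\mathbf X$ and $W=w$ is at most $e^h/\theta_w$. Moreover,

$$P(\theta_W<e^{-h})\le e^{-h}\sum_wP(M\text{ begins with }w^-)=2Ke^{-h}.$$

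Outside this event, the posterior density is at most $e^{2h}$. Given $(\mathbf X,W)$, the projector $\Pi$ is independent of $U$. Thus Eq. (10) gives

$$P({\rm tr}\,S>\epsilon)\le2Ke^{-h}+e^{-2h}\le3Ke^{-h}.$$

The same holds for $S'$, so $P(m>2\epsilon)\le6Ke^{-h}$.

**The mean overlap is small.** We always have $\Phi_t\le2N\log\Lambda_*$. Since $N\le\exp(d^{1/4})$, $K\le d^2$, and $h\ge\sqrt d$, the events $\mathcal G^c$ and $\{m>2\epsilon\}$ contribute at most $C$ to $E\Phi_t$. Lemma 4 now gives

$$E\Phi_1\le(1-\eta)\frac d2Em+C,\qquad E\Phi_2\le C\zeta d\,Em+C.$$

On the other hand, Eq. (4), together with Eq. (8) at $t=1-\eta/2$, gives

$$\Big(1-\frac\eta2\Big)\frac d2Em\le s_X+s_Y+Cp.$$

Since $p,\Delta\le C\sqrt K$, the first inequality in Eq. (7) yields $d\,Em\le C\sqrt K$. The second then yields $a_X\le C\zeta\sqrt K$. By symmetry, the same bound holds for $a_Y$.

**Crossings are rare.** The set $\mathcal E=\{u:\pi_\tau^X(u)>e^h\}$ is determined by $(\mathbf X,W)$, and $\sigma(\mathcal E)\le e^{-h}$. Eq. (4) with $\varphi=h\mathbf 1_{\mathcal E}$ gives $hP(U\in\mathcal E)\le a_X+\log2$. Adding the bound for the other side,

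$$P(\text{a crossing occurs})\le\frac{C\zeta\sqrt K}{h}\le C(K/K_0)^{1/4}.$$

Finally, let $z$ be a unit top eigenvector of $E[UU^\top|\mathbf X,M]$, so that $E\omega=E|U^\top z|^2$. Without a crossing, $\pi_K^X(U)\le e^h$. By Eq. (10), the probability that there is no crossing and $|U^\top z|^2>\epsilon$ is at most $e^{-3h}$. Hence

$$E\omega\le\epsilon+P(\text{a crossing occurs})+e^{-3h}\le C(K/K_0)^{1/4}.$$

This is Eq. (9). ∎

## 4 Conclusion

We determined when two encoders that supervise each other through compressed representations can match the $O(d)$ sample size of uncompressed supervision. In our model, they can do so exactly when the variables are linearly correlated. Otherwise, at this sample size, the width of the representation in bits times the number of training passes must be of order $d$. No choice of loss, architecture, or optimizer escapes the trivial solution with less. At rate $b=d^{o(1)}$, the worst-case exponent of the sample size is exactly 2: Theorem 2(d) approaches it for the links in Eq. (1), and $O(d^2)$ bits in total always suffice.

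These results are consistent with the bounds of Martini and Nemenman, which concern estimating the loss of given encoders. In fact, our proof of Theorem 2(c) optimizes an empirical symmetric objective. The obstacle is finding that optimum through compressed supervision. Our results also do not apply when the shared features can be seen in each variable separately, as in many benchmarks.

Several questions remain open. We locate the threshold $d/\rho^2$ only up to a constant factor. We do not know whether the exponents in Theorem 2(d) are tight for fixed $k$. Finally, Theorem 2(c) uses exhaustive search, so the advantage of uncompressed supervision proved here concerns sample size alone.

## 5 Appendix

### 5.1 Appendix: Bounds for a Single Sample

Fix $i$, drop it from the notation, and put $\delta=|\mu|^2+|\nu|^2+m$. We prove that, for some $\eta=\eta(\Lambda_*)\in(0,1/2)$,

$$\log\int\Psi f\,d\gamma\le\mu^\top\Sigma\nu+2\sqrt{\Lambda_*}\,(2\delta)^\kappa\qquad\text{if }\delta\le\tfrac12,\tag{11}$$

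$$\log\int\Psi^2f\,d\gamma\le6\Lambda_*\min(1,2\delta)^k,\tag{12}$$

$$\log\int\Psi f\,d\gamma\le\frac{1-2\eta}{2}\big(|\mu|^2+|\nu|^2\big)+m\qquad\text{if }m,\rho\le\tfrac12.\tag{13}$$

The case $\delta=0$ is trivial. Suppose $0<\delta\le1/2$, and let $f^{(j)}$ be the degree-$j$ Hermite component of $f$. The Hermite coefficients have the generating function

$$\int f(x)\,e^{z\cdot x-|z|^2/2}\,\gamma(dx)=e^{z\cdot\mu-z^\top Sz/2}.$$

Hence replacing $(\mu,S)$ by $(t\mu,t^2S)$ multiplies $f^{(j)}$ by $t^j$. Gaussian integration also gives

$$\|f\|_2^2=\det({\rm Id}-S^2)^{-1/2}\exp\big(\mu^\top({\rm Id}+S)^{-1}\mu\big).$$

Applying this to the rescaled parameters with $t^2=1/(2\delta)$, we get

$$\sum_j(2\delta)^{-j}\|f^{(j)}\|_2^2\le(3/4)^{-1/2}e^{1/2}<2,\tag{14}$$

and similarly for $g$.

Now expand $\int\Psi f\,d\gamma=\sum_{j,j'}\langle\Lambda,f^{(j)}\otimes g^{(j')}\rangle$. The $(0,0)$ term is 1, and the $(1,1)$ term is $\mu^\top\Sigma\nu$. Apart from $(0,0)$, all terms with $\min(j,j')<k$ vanish, by the Gaussian marginals and the definition of the order. The remaining terms have $j+j'\ge2\kappa$. Since $\|\Lambda\|_2^2\le\Lambda_*$, the Cauchy–Schwarz inequality and Eq. (14) bound their sum by $2\sqrt{\Lambda_*}(2\delta)^\kappa$. This proves Eq. (11).

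The same argument, also using $\|\Lambda(x,\cdot)\|_2^2\le\Lambda_*$, gives

$$\Big|\int\Psi f\,d\gamma-1\Big|\le2\sqrt{\Lambda_*}(2\delta)^k,\qquad(\Psi(x)-1)^2\le2\Lambda_*(2\delta)^k\quad\text{a.e.}$$

Writing $\Psi^2=1+2(\Psi-1)+(\Psi-1)^2$ proves Eq. (12) for $\delta\le1/2$. For larger $\delta$, use $\Psi\le\Lambda_*$.

For Eq. (13), the density of $\mathcal N(\mu,{\rm Id}-S)$ is at most $\det({\rm Id}-S)^{-1/2}\le e^{{\rm tr}S}$ times that of $\mathcal N(\mu,{\rm Id})$. It is therefore enough to treat $S=S'=0$. Denote the left side in this case by $\chi(z)$, where $z=(\mu,\nu)$.

By Eq. (11), $\chi(z)\le|z|^2/3$ for $|z|\le z_0$. Also, $\chi(z)\le\log\Lambda_*\le|z|^2/3$ for $|z|\ge z_1$. Here $0<z_0<z_1$ depend only on $\Lambda_*$. For $z_0\le|z|\le z_1$, put $F=e^{\mu\cdot A-|\mu|^2}$ and $F'=e^{\nu\cdot B-|\nu|^2}$. Both have second moment one, so

$$\chi(z)=\frac{|z|^2}{2}+\log E[FF']\le\frac{|z|^2}{2}-\frac12E(F-F')^2.$$

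Under $\gamma\otimes\gamma$, the variable $\log(F/F')$ is Gaussian with variance at least $z_0^2$, while $\log F'$ has bounded mean and variance. Hence, for some $\theta=\theta(\Lambda_*)>0$, the event $|F-F'|\le\theta$ has probability at most $1/(2\Lambda_*)$. Under the link, its probability is at most $1/2$. Thus $\chi(z)\le|z|^2/2-\theta^2/4$ in this range, and Eq. (13) follows.

### 5.2 Appendix: Proof of Lemma 4

We use two standard facts (Vershynin, 2012, Corollary 5.35 and Remark 5.40). First, an $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$. Second, given $U,V$, the vectors $(X_i,Y_i)$ are independent and sub-Gaussian with an absolute constant. For $N\ge d$, with probability at least $1-2e^{-d}$, they therefore satisfy

$$\|\mathbf X^\top\mathbf Y-N\,U\Sigma V^\top\|\le C\sqrt{Nd}.\tag{15}$$

Let $n=\lfloor c_1d/\ell\rfloor$ for a small constant $c_1$. For large $d$, we have $n\ge c_1d/(2\ell)$. Let $\mathcal G$ be the event on which:

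- Eq. (15) holds;
- $\|\mathbf X\|,\|\mathbf Y\|\le3\sqrt N$;
- every submatrix formed by $n$ rows of $\mathbf X$ or of $\mathbf Y$ has squared norm at most $(1+\eta/2)d$.

There are at most $(eN/n)^n\le\exp[c_1d(2+\log(1/c_1))]$ sets of $n$ rows. For sufficiently small $c_1$, a union bound with $t=\eta\sqrt d/10$ gives $P(\mathcal G)\ge1-Ce^{-cd}$.

Assume $\mathcal G$ and $m\le2\epsilon_0$. Let $\mathcal H$ contain the $n$ samples with the largest $\delta_i=|\mu_i|^2+|\nu_i|^2+m$. The $\mu_i$ are the rows of $\mathbf X\Pi U$, and $\|\Pi U\|_{\rm F}^2={\rm tr}\,S$. Therefore

$$\sum_{i\in\mathcal H}\big(|\mu_i|^2+|\nu_i|^2\big)\le\Big(1+\frac\eta2\Big)dm,\qquad\sum_{i\in\mathcal H}\delta_i\le3dm,\qquad\sum_{i=1}^N\delta_i\le10Nm.$$

Put $\xi=24c_0/c_1$, and choose $c_0$ so that $\xi\le1$. Then $m\le1/2$, and for $i\notin\mathcal H$,

$$2\delta_i\le6dm/n\le\xi\lambda^{-1/(\kappa-1)}\le1.$$

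Since $\kappa\ge3/2$, it follows that

$$\sum_{i\notin\mathcal H}(2\delta_i)^\kappa\le\frac{\xi^{\kappa-1}}{\lambda}\,20Nm\le20\sqrt\xi\,dm.\tag{16}$$

The linear terms, summed over all samples, equal ${\rm tr}[(\Pi U)^\top\mathbf X^\top\mathbf Y(\Pi'V)\Sigma^\top]$. Removing the samples in $\mathcal H$ changes this by at most $\rho\,dm$. By Eq. (15),

$$\sum_{i\notin\mathcal H}\mu_i^\top\Sigma\nu_i\le\frac{\rho m}{2}\|\mathbf X^\top\mathbf Y\|+\rho\,dm\le\big(\lambda\rho^2+C\sqrt{\lambda\rho^2}\big)dm.$$

Use Eq. (13) on $\mathcal H$ and Eq. (11) elsewhere:

$$\frac{\Phi_1}{d}\le\Big[\frac{(1-2\eta)(1+\eta/2)}{2}+c_1+40\sqrt{\Lambda_*\xi}+\lambda\rho^2+C\sqrt{\lambda\rho^2}\Big]m.$$

The first term in brackets is at most $(1-\eta)/2-\eta/4$. Choose $c_1$, then $c_0$, and then the bound $c\le1/4$ on $\lambda\rho^2$, so that the other terms total at most $\eta/4$. This proves the bound on $\Phi_1$.

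For $k=1$, Eq. (12) gives $\Phi_2\le12\Lambda_*\sum_i\delta_i\le C\lambda\,dm$. For $k\ge2$, we have $\kappa=k$, and Eqs. (12) and (16) give

$$\Phi_2\le12\Lambda_*\sum_{i\in\mathcal H}\delta_i+6\Lambda_*\sum_{i\notin\mathcal H}(2\delta_i)^k\le C\,dm.\qquad∎$$

### 5.3 Appendix: Proof of Theorem 2

**Parts (b) and (d).** Adding unused samples and bits, we may assume $N,K\ge d$. We may also assume $N\le d^2$, since otherwise (d) already holds. By Eq. (2) with $R=\log|T_X|$, learning requires $K=\Omega(K_0)$. For fixed $\lambda$, this is (b). For $b=d^{o(1)}$, it gives $\lambda^7\ge d^{1-o(1)}$ when $k=1$, and $\lambda^{(k+1)/(k-1)}\ge d^{1-o(1)}$ when $k\ge2$. This is (d).

**Part (a).** We use the power iteration of Partial Least Squares. Let $\hat\Sigma=\mathbf X^\top\mathbf Y/N$. By Eq. (15), $\|\hat\Sigma-U\Sigma V^\top\|\le\rho/8$ with probability tending to one. Multiplying a vector by $\hat\Sigma$ or $\hat\Sigma^\top$ requires sending one number per sample.

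Let $\Theta=\hat\Sigma\hat\Sigma^\top$ and $t=\lceil\log_2d\rceil$. Starting from a uniform unit vector $x_0$, compute unit vectors $x\propto\Theta^tx_0$ and $y\propto\hat\Sigma^\top x$. With probability tending to one, the component of $x_0$ along a top eigenvector of $\Theta$ has magnitude at least $1/d$. The sequence $x_0^\top\Theta^jx_0$ is log-convex, so

$$(x^\top\hat\Sigma y)^2=x^\top\Theta x\ge(x_0^\top\Theta^{2t}x_0)^{1/(2t)}\ge\|\Theta\|/2.$$

The true correlation between $x^\top X$ and $y^\top Y$ is then at least $7\rho/(8\sqrt2)-\rho/8>2\rho/5$.

All unnormalized iterates have norms between $d^{-O(1)}$ and $d^{O(1)}$, and rounding errors grow by at most $d^{O(1)}$. Thus $O(\log d)$ bits per transmitted number change $x$ and $y$ by $o(1)$, giving $b=O(\log^2d)$. A fixed, sufficiently fine finite quantizer of $x^\top X$ and $y^\top Y$ retains covariance at least $\rho/4$. Pinsker's inequality then bounds $I(T_X;T_Y)$ away from zero.

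**Part (c).** Choose finite-valued stochastic encoders of $A$ and $B$, with Lipschitz assignment probabilities, that retain information at least $I(A;B)-\delta/2$. They are obtained by smoothing sufficiently fine finite partitions. Applied to $U'^\top X$ and $V'^\top Y$, they define a joint probability table for each candidate pair of frames $(U',V')$.

The true tables are Lipschitz in $(U',V')$, with a constant independent of $d$. So are their empirical versions when $\|\mathbf X\|,\|\mathbf Y\|\le3\sqrt N$. Frames have a net of any fixed accuracy with $e^{O(d)}$ elements. By Hoeffding's inequality, for any fixed $\delta'>0$, some $N=O(d)$ makes all empirical tables $\delta'$-accurate with probability tending to one.

Each side rounds its entries independently and without bias to adjacent multiples of $\delta'$, and sends the result. With probability tending to one, unary coding takes $O(Nd)$ bits, and the matrix of rounding errors has norm $O(\delta'\sqrt N)$ (Vershynin, 2018, Theorem 4.4.5). Messages exceeding the bit budget are truncated. Rounding changes every empirical table by $O(\delta')$.

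Each side now selects, by the same rule, frames that maximize the mutual information of the table computed from the rounded data. Mutual information is uniformly continuous on tables of fixed size, so a sufficiently small $\delta'$ proves the claim. ∎
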